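\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Competitive Embeddings of Virtual Networks:\\ A Short Proof Without Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A provider of virtual networks (VNets) has to admit and embed each
request before it sees the next one. Even, Medina, Schaffrath and
Schmid showed that their algorithm GVOP earns half of the optimal
fractional benefit while exceeding capacities by a factor that is
logarithmic in the number of edges, the largest capacity and the
largest benefit. Here requests are permanent, capacities, benefits
and demands are at least one, and an oracle supplies cheapest
embeddings. Their analysis needs a lower bound on every positive edge
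reservation. For multipath routing it therefore rounds the embeddings
and relies on a second analysis, in a companion paper, that tolerates
the rounding errors.

This article proves the same theorem, for all of its traffic and
routing models, in about a page. A count of the accepted requests
shows that the maximum congestion $L$ satisfies $2^L\le 1+KL$, where
$K$ is polynomial in the parameters above. This makes the rounding and
the second analysis unnecessary, and the proof applies to GVOP without
modification.
\end{abstract}

\section{Introduction}

Network virtualization lets many customers share one physical
\emph{substrate network}. A customer asks for a \emph{virtual network}
(VNet) that connects given terminals with guaranteed bandwidth, and
offers a benefit in return. The provider either declines or reserves
the bandwidth. It has to do so online and cannot revoke its decision.

Even, Medina, Schaffrath and Schmid~\cite{EMSS} gave one deterministic
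algorithm, GVOP, for a wide range of such requests. It puts a price on
each edge and accepts a request when its cheapest embedding costs less
than its benefit. Their main theorem says that this rule loses a
factor of two in benefit and a logarithmic factor in congestion. The
purpose of this article is to give a simpler proof of that theorem.

\subsection{VNet Specification and Service Models}

\paragraph{Traffic}
A \emph{customer-pipe} request fixes one traffic matrix. A \emph{hose}
request gives each terminal an ingress bound and an egress bound, both
at least $1$, and allows all matrices within these bounds. An
\emph{aggregate ingress} request allows all traffic, multicasts
included, whose total ingress is at most a given $\mathcal I\ge1$.

\paragraph{Routing}
The traffic may be confined to a \emph{tree} spanning the terminals,
or to a \emph{single path} for each pair of terminals. Under
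\emph{multipath} routing, a pair may divide its traffic among several
paths. A multipath embedding can thus reserve an arbitrarily small
positive amount on an edge, however large the demand is.

\subsection{Previous Work}

Admission control by exponential prices is due to Awerbuch, Azar and
Plotkin~\cite{AAP}, as is the idea of charging the total price to the
benefit earned. Buchbinder and Naor~\cite{BN06,BN09} developed the
primal-dual form of the method, on which GVOP is based. Aspnes et
al.~\cite{AAFPW} bound the maximum load by a sum of exponentials in
the setting where all requests must be served.

The analysis in~\cite{EMSS} bounds congestion by capping each price.
If positive reservations are at least $1$, then an edge whose price
exceeds the largest benefit is never used again. Small reservations
defeat this argument. For the three multipath models,
\cite[Section~5.1]{EMSS} therefore alters the oracle so that it
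removes thin flows and reroutes them. The altered embeddings need not
be cheapest or within capacity, so the basic analysis no longer covers
them. For the required extension the authors refer to Even and
Medina~\cite{EM}. That paper introduces oracles with three error
parameters (cost, capacity and granularity), builds one for flows by
path decomposition and rescaling, and redoes the primal-dual analysis
for a modified algorithm.

A restriction on small reservations also appears in the recent work of
Sulaiman et al.~\cite{SSSTB}, who assume a bounded ratio between the
total size of an allocation and its smallest positive entry. Bounds
that, like ours, are logarithmic in the total capacity were obtained by
Yang et al.~\cite{YZHST} for online multidimensional knapsack, with a
different algorithm and without capacity augmentation.

\subsection{Our Contribution}

We replace the price cap by a count. Suppose that the maximum
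congestion is $L$. Every accepted request takes at least one unit of
bandwidth from the network \emph{as a whole}, so the number of
accepted requests is at most linear in $L$. Each of them adds a
bounded amount to the total price, so the total price is at most
linear in $L$ too. But the price of the most congested edge is
exponential in $L$. Hence $L$ is small.

It does not matter how a request spreads its bandwidth over the edges.
The rounding procedures, the three-parameter oracles and the second
analysis all disappear, and one argument covers every service model.
The proof uses no outside result.

The algorithm, the two price estimates \eqref{eq:upper}
and~\eqref{eq:lower}, and the weak-duality argument for the benefit
come from~\cite{EMSS}, following~\cite{AAP,BN06,BN09}; we prove them
again in a few lines. Our addition is the count~\eqref{eq:count} and
its use in bounding the congestion in terms of itself.

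\subsection{Article Organization}

Sections~\ref{sec:problem} and~\ref{sec:main} give the model and the
theorem. Section~\ref{sec:generic} analyzes GVOP for abstract packing
requests, and Section~\ref{sec:application} checks that VNet requests
are of this kind. These two parts are the whole proof.
Sections~\ref{sec:durations} and~\ref{sec:approx} contain extensions,
and Section~\ref{sec:discussion} discusses the assumptions.

\section{Problem Definition}\label{sec:problem}

The substrate is an undirected graph $G=(V,E)$ with capacities
$c_e\ge1$. Requests $r_1,r_2,\dots$ arrive one at a time. Request
$r_j$ names at least two terminals, their allowed traffic, a routing
model and a benefit $b_j\ge1$. Requests are permanent, except in
Section~\ref{sec:durations}. We write
\[
 C=\sum_{e\in E}c_e \qquad\text{and}\qquad B=\max_j b_j .
\]

Demands are at least one. For hose and aggregate ingress requests this
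is part of the model. For a customer-pipe request it means that the
demands between distinct terminals \emph{sum} to at least $1$. In
\cite{EMSS} this normalization is implicit in the stronger condition
on individual reservations, and in~\cite{EM} it is explicit. Some
lower bound is necessary, and an inverse-polynomial one suffices
(Section~\ref{sec:discussion}).

A \emph{valid embedding} of $r_j$ is a vector $f$ of reservations,
$0\le f(e)\le c_e$, that carries every allowed traffic pattern under
the routing model of $r_j$. Let $\Delta_j$ be the set of valid
embeddings, and let $w(f)=\sum_e f(e)$ be the \emph{weight} of $f$. An
\emph{all-or-nothing} algorithm either rejects $r_j$, or reserves one
vector of $\Delta_j$ and earns $b_j$. The \emph{congestion} of $e$ is
the total reservation on $e$ divided by $c_e$.

\section{The Main Result}\label{sec:main}

A \emph{fractional solution} consists of numbers $y_{j,f}\ge0$ for
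$f\in\Delta_j$, finitely many of them nonzero, with
\begin{equation}\label{eq:frac}
 \sum_{f}y_{j,f}\le1\quad\text{for all }j,
 \qquad
 \sum_{j,f}y_{j,f}\,f(e)\le c_e\quad\text{for all }e.
\end{equation}
Its benefit is $\sum_{j,f}y_{j,f}\,b_j$.

\begin{definition}
An online algorithm is \emph{$(\alpha,\beta)$-competitive} if, after
any finite sequence of requests, no fractional solution has more than
$\alpha$ times its benefit and no edge has congestion above $\beta$.
\end{definition}

As in~\cite{EMSS}, the input may mix customer-pipe requests under
multipath routing with hose and aggregate ingress requests under any
of the three routing models. The following is Theorem~1
of~\cite{EMSS}, with an explicit bound.

\begin{theorem}\label{thm:main}
For permanent VNet requests, with capacities, benefits and demands at
least one, GVOP is a $(2,\beta)$-competitive all-or-nothing algorithm,
where
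\[
 \beta=2\log_2(1+4BC^2)
 =O\bigl(\log(|E|\cdot\max_e c_e\cdot\max_j b_j)\bigr).
\]
\end{theorem}

\section{A Framework for Online Embeddings}\label{sec:framework}

In this section the graph plays no role. The set $E$ is any finite set
of resources, and a request is a benefit $b_j$ together with a set
$\Delta_j$ of nonnegative vectors indexed by $E$.

\subsection{Generic Algorithm}\label{sec:generic}

Algorithm~\ref{alg:gvop} is GVOP, with its update rule rearranged and
its bookkeeping variables left out. It accesses $\Delta_j$ through an
oracle that returns a cheapest member.

\begin{algorithm}[ht]
\caption{GVOP~\cite{EMSS}.}\label{alg:gvop}
Start with prices $x_e=0$. When $r_j$ arrives, reject it if
$\Delta_j=\emptyset$. Otherwise:
\begin{enumerate}
\item Let $f_j$ minimize $x\cdot f$ over $f\in\Delta_j$, and let
  $\gamma_j=x\cdot f_j$.
\item If $\gamma_j\ge b_j$, reject $r_j$.
\item If $\gamma_j<b_j$, accept $r_j$, reserve $f_j$, and for every $e$ set
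\[
 x_e\gets x_e+\Bigl(x_e+\frac1{w(f_j)}\Bigr)\bigl(2^{f_j(e)/c_e}-1\bigr).
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let all $c_e$ and $b_j$ be at least $1$, and let $\delta>0$. Suppose
that every $f$ in every $\Delta_j$ satisfies $w(f)\ge\delta$ and
$f(e)\le c_e$ for all $e$. Then GVOP is $(2,\beta)$-competitive for
$\beta=2\log_2(1+4BC^2/\delta)$.
\end{theorem}

\begin{proof}
Fix a finite input. Let $S$ index the accepted requests, let $\bar x$
be the final price vector, let $L_e=\sum_{j\in S}f_j(e)/c_e$, and let
$L=\max_eL_e$.

\emph{Prices.} Since $2^s-1\le s$ for $s\in[0,1]$, accepting $r_j$
raises $c\cdot x$ by at most
$\sum_e\bigl(x_e+1/w(f_j)\bigr)f_j(e)=\gamma_j+1$. Hence
\begin{equation}\label{eq:upper}
 c\cdot\bar x\le\sum_{j\in S}(\gamma_j+1).
\end{equation}
Since $w(f_j)\le C$, the same update multiplies $x_e+1/C$ by at least
$2^{f_j(e)/c_e}$. This quantity starts at $1/C$, so
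\begin{equation}\label{eq:lower}
 2^{L_e}\le1+C\bar x_e .
\end{equation}

\emph{Benefit.} Prices never fall, so $\bar x\cdot f\ge\gamma_j$ for
every $f\in\Delta_j$. Also, $b_j-\gamma_j$ is positive exactly when
$j\in S$. By \eqref{eq:frac} and~\eqref{eq:upper}, every fractional
solution therefore satisfies
\begin{align*}
 \sum_{j,f}y_{j,f}\,b_j
 &\le\sum_{j,f}y_{j,f}\,(b_j-\gamma_j+\bar x\cdot f)\\
 &\le\sum_{j\in S}(b_j-\gamma_j)+c\cdot\bar x
 \;\le\;\sum_{j\in S}(b_j+1)\;\le\;2\sum_{j\in S}b_j .
\end{align*}

\emph{Congestion.} Adding up the reservations by request and by
resource gives
\begin{equation}\label{eq:count}
 \delta\,|S|\le\sum_{j\in S}w(f_j)=\sum_ec_eL_e\le CL .
\end{equation}
Each summand in~\eqref{eq:upper} is at most $2B$, so
$\bar x_e\le c\cdot\bar x\le2B|S|\le 2BCL/\delta$ for every $e$.
Apply~\eqref{eq:lower} to a most congested resource:
\begin{equation}\label{eq:self}
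 2^L\le1+\frac{2BC^2}{\delta}\,L .
\end{equation}
Now use $L/2\le2^{L/2}$ and divide by $2^{L/2}\ge1$. This yields
$2^{L/2}\le1+4BC^2/\delta$, that is, $L\le\beta$.
\end{proof}

\begin{rem}\label{rem:cap}
When all positive reservations are at least $1$, the price cap
of~\cite{EMSS} is just as short and gives a sharper bound. In that
case $x_e$ rises only while $x_e\le\gamma_j<B$, so
$\bar x_e\le2B+1\le3B$. Inequality~\eqref{eq:lower} holds with $C$
replaced by any upper bound $W$ on the weights, so
$L\le\log_2(1+3WB)$. This is Theorem~2 of~\cite{EMSS}.
\end{rem}

\subsection{Requests with Durations}\label{sec:durations}

Let time be divided into slots. On arrival, $r_j$ announces a nonempty
set $T_j$ of at most $T$ slots. It holds its embedding during these
slots and pays $b_j|T_j|$. Following~\cite{EMSS}, run GVOP on the
resources $(e,t)$ of capacity $c_e$, where $f\in\Delta_j$ reserves
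$f(e)$ on $(e,t)$ for each $t\in T_j$.

\begin{theorem}
Under the assumptions of Theorem~\ref{thm:general}, this algorithm is
$(2,\beta')$-competitive for $\beta'=2\log_2(1+4BC^2T^2/\delta)$.
\end{theorem}

\begin{proof}
A finite input involves finitely many slots, so
Theorem~\ref{thm:general} gives the factor $2$. Let $(e,t)$ have the
maximum congestion $L$. Weights are at most $CT$, so the proof
of~\eqref{eq:lower} gives $2^L\le1+CT\bar x_{e,t}$. Only accepted
requests with $t\in T_j$ raise $x_{e,t}$, each by at most
$\gamma_j+1\le2BT$. By the count~\eqref{eq:count} within slot $t$,
there are at most $CL/\delta$ of them. Thus
$2^L\le1+2BC^2T^2L/\delta$, and we finish as after~\eqref{eq:self}.
\end{proof}

\subsection{Approximate Oracles}\label{sec:approx}

Suppose that the oracle returns some $f_j\in\Delta_j$ whose cost is
within a factor $\rho\ge1$ of the minimum. As in~\cite{EM}, scale the
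cost and the exponent: put $\gamma_j=(x\cdot f_j)/\rho$, and use the
exponent $f_j(e)/(\rho c_e)$ in the update.

\begin{theorem}
Under the assumptions of Theorem~\ref{thm:general}, this algorithm is
$(2,\beta_\rho)$-competitive for
$\beta_\rho=2\rho\log_2(1+4\rho BC^2/\delta)$.
\end{theorem}

\begin{proof}
An acceptance raises $c\cdot x$ by at most
$(x\cdot f_j+1)/\rho\le\gamma_j+1$, and still
$\bar x\cdot f\ge\gamma_j$ for all $f\in\Delta_j$. So
\eqref{eq:upper}, the benefit bound and~\eqref{eq:count} are
unchanged. Inequality~\eqref{eq:lower} becomes
$2^{L_e/\rho}\le1+C\bar x_e$. Hence \eqref{eq:self} holds with
$L/\rho$ in place of $L$ and $\rho B$ in place of $B$.
\end{proof}

\section{Application to VNet Service Models}\label{sec:application}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Valid embeddings satisfy $f(e)\le c_e$ by definition. Every request
allows a pattern of unicast traffic that sends at least one unit in
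total between distinct terminals: the given matrix in the
customer-pipe model, and one unit between two terminals in the other
models. All of this traffic crosses at least one edge, however it is
routed. So every valid embedding has $w(f)\ge1$. Apply
Theorem~\ref{thm:general} with $\delta=1$, and note that
$C\le|E|\cdot\max_ec_e$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof uses two facts about an embedding: it fits into the empty
network, and its total weight is not too small. By
Theorem~\ref{thm:general}, demands as small as $(BC)^{-O(1)}$ leave
the order of $\beta$ unchanged. This covers the threshold $1/|E|^2$
that \cite[Section~5.1]{EMSS} permits for individual reservations. A
lower bound cannot be dropped altogether. On a single edge of capacity
$1$, let $r_j$ have benefit $1$ and demand $1/(2j)$.
By~\eqref{eq:upper}, the price is at most $2(j-1)$ when $r_j$ arrives.
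So GVOP accepts every request, and the congestion $\sum_j1/(2j)$
diverges.

The price cap of Remark~\ref{rem:cap} does fail for unrounded
embeddings, even when all demands equal one. Take a star with edges
$e_0,\dots,e_k$ of capacity $1$. For $j=1,\dots,k$, let $r_j$ have
benefit $2$ and send $a_j=\log_2(1+1/j)$ over $e_0$ and $1-a_j$ over
$e_j$. Accepting $r_j$ multiplies $1+x_{e_0}$ by $1+1/j$. By
induction, $r_j$ finds $x_{e_0}=j-1$, costs $(j-1)a_j<1/\ln2<2$, and
is accepted. The final price is $k$, although $B=2$. A bound on the
prices must therefore depend on the size of the network, as the one
obtained from~\eqref{eq:count} does.

Like the original theorem, ours makes no claim about running time,
which depends on the oracle. Oracles for the individual service
models, some of which take exponential time, are described
in~\cite[Section~5]{EMSS}.

\begin{thebibliography}{9}

\bibitem{AAFPW}
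J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts.
On-line routing of virtual circuits with applications to load
balancing and machine scheduling.
\emph{J. ACM}, 44(3):486--504, 1997.

\bibitem{AAP}
B.~Awerbuch, Y.~Azar, and S.~Plotkin.
Throughput-competitive on-line routing.
In \emph{Proc. FOCS}, pages 32--40, 1993.

\bibitem{BN06}
N.~Buchbinder and J.~Naor.
Improved bounds for online routing and packing via a primal-dual
approach.
In \emph{Proc. FOCS}, pages 293--304, 2006.

\bibitem{BN09}
N.~Buchbinder and J.~Naor.
Online primal-dual algorithms for covering and packing.
\emph{Math. Oper. Res.}, 34(2):270--286, 2009.

\bibitem{EM}
G.~Even and M.~Medina.
Online multi-commodity flow with high demands.
In \emph{Proc. WAOA}, pages 16--29, 2012. arXiv:1201.5030.

\bibitem{EMSS}
G.~Even, M.~Medina, G.~Schaffrath, and S.~Schmid.
Competitive and deterministic embeddings of virtual networks.
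arXiv:1101.5221, 2011. Also in \emph{Proc. ICDCN}, pages 106--121,
2012. Section and theorem numbers refer to the revised arXiv version.

\bibitem{SSSTB}
M.~Sulaiman, B.~Sun, M.~A. Salahuddin, X.~Tan, and R.~Boutaba.
Data-driven online slice admission control and resource allocation in
NextG mobile networks.
arXiv:2608.03954, 2026.

\bibitem{YZHST}
L.~Yang, A.~Zeynali, M.~H. Hajiesmaili, R.~K. Sitaraman, and D.~Towsley.
Competitive algorithms for online multidimensional knapsack problems.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 5(3), Article~30, 2021.

\end{thebibliography}

\end{document}
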